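# THE MINIMAX COST OF UNKNOWN CHANGE-POINTS

Claude

*Autonomous unpublished manuscript*

A sequence of $n$ independent observations has at most $m$ change-points, and the distribution on each segment is unknown. The minimax risk and the minimax regret under logarithmic loss are determined with error $o(m)$, uniformly as $n/m\to\infty$. For fixed $m$ this gives the constant term. The segment distributions may range over a regular compact part of an exponential family, over all distributions on a finite alphabet, or over a finite set. No lower bound is imposed on the spacing or the size of the changes. The answer involves an integral operator whose kernel, for the regret, is the limiting probability of exactly locating a change between two known distributions. In the first two cases the limit of the least favourable priors is found, and every Bayes mixture over the model is shown to miss the minimax regret by at least a constant per change-point. For finite alphabets the best regret of a mixture is also determined.

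## 1. Introduction and Summary

Rukhin (1994) showed that a change from a known distribution $P$ to a known distribution $Q$ can be located exactly with limiting minimax probability $e^{-\rho(P,Q)}$, where

$$\rho(P,Q)=\sum_{k\ge1}\frac1k\int\min(p^k,q^k)\tag{1.1}$$

and $p^k$ denotes the density of a sample of size $k$. The same number occurs in Lorden (1977). Chan (2023) obtained the corresponding bound for an individual change in a normal sequence with many changes.

Behind this result is the sum, over all hypotheses, of the probabilities that maximum likelihood decides correctly. This sum is the integral of the maximized likelihood, and in that form it keeps its meaning when the distributions are unknown. Its logarithm is the minimax regret under logarithmic loss (Shtarkov, 1987). It is also the penalty which the minimum description length principle assigns to a model (see Grünwald, 2007).

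For a random sample from a smooth $d$-dimensional family three facts are classical.

- The minimax regret and risk equal $\frac d2\log n$ plus an explicit constant plus $o(1)$ (Rissanen, 1996; Clarke and Barron, 1994).
- The Jeffreys prior is asymptotically least favourable, so it is the reference prior of Bernardo (1979).
- On a finite alphabet a slightly modified Jeffreys mixture attains the minimax regret (Xie and Barron, 2000).

For change-point models only the leading terms appear to be known. Merhav (1993) showed that each change-point costs $\log n$ and each real parameter $\frac12\log n$. Willems (1996) and Shamir and Merhav (1999) constructed sequential procedures. Zhang and Siegmund (2007, 2012) approximated Bayes factors in normal models, taking account of the segment lengths and of the local likelihood process, but did not treat the minimax problem. I know of no determination of the next minimax term, even for one change in a Bernoulli sequence.

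This paper finds the counterparts of all three facts for $m=o(n)$ changes, under conditions satisfied by the families listed in the abstract. Section 2 states the formula for the risk and the regret, and Section 3 proves it. When changes are numerous, the constant cost of each one is governed by the largest eigenvalue of an integral operator. For the regret its kernel is $e^{-\rho}$.

Section 4 treats least favourable priors for continuous families. The segment lengths have a Dirichlet limit, and the segment parameters form a Markov chain in which neighbours repel each other. Section 5 shows that for exponential families and finite alphabets the third fact fails as soon as there is one change-point.

## 2. Minimaxity Notions for Several Change-Points

Let $P_\theta$, $\theta\in\Theta$, be distributions on a Polish space with densities $p_\theta$. The model $\mathcal M_{n,m}$, $m\ge1$, has parameter $\vartheta=(\nu_1,\dots,\nu_m,\theta_0,\dots,\theta_m)$, where $0=\nu_0<\nu_1<\dots<\nu_{m+1}=n$. The observations are independent, and $x_j$ has distribution $P_{\theta_i}$ for $\nu_i<j\le\nu_{i+1}$. Neighbouring $\theta_i$ may coincide. Write $f_\vartheta$ for the joint density, and put

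$$\hat f=\sup_\vartheta f_\vartheta,\qquad \ell_i=\nu_{i+1}-\nu_i,\qquad r=m+1,\qquad L=n/r.$$

Throughout, $o(m)$ denotes a quantity whose ratio to $m$ tends to zero as $L\to\infty$, uniformly in $m$.

For a class $\mathcal A$ of densities the minimax risk (redundancy) and the minimax regret are

$$R_1(\mathcal A)=\inf_q\sup_{f\in\mathcal A}D(f\|q),\qquad R_\infty(\mathcal A)=\inf_q\operatorname*{ess\,sup}_x\log\frac{\sup_{\mathcal A}f(x)}{q(x)}=\log\int\sup_{\mathcal A}f .$$

Here $D$ is the Kullback–Leibler divergence and $q$ ranges over all densities. If $I(\pi)$ is the mutual information between parameter and data under a prior $\pi$, then $R_1=\sup_\pi I(\pi)$ (Haussler, 1997).

Put $N_\alpha=e^{R_\alpha}$ for $\alpha=1,\infty$. Then $N_1\le N_\infty$, and neither increases when the class is reduced or observations are deleted. Mixing or multiplying the densities $q$ gives the standard inequalities

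$$N_\alpha(\mathcal A\cup\mathcal B)\le N_\alpha(\mathcal A)+N_\alpha(\mathcal B),\qquad N_\alpha(\mathcal A\otimes\mathcal B)\le N_\alpha(\mathcal A)N_\alpha(\mathcal B).\tag{2.1}$$

For $B\subset\Theta$ let $s_\ell(B)=N_\alpha\{p_\theta^\ell:\theta\in B\}$. Two conditions are assumed from now on. The second says that the classical formula holds for samples without a change.

**(A)** $\Theta$ is a compact metric space with at least two points, the $P_\theta$ are distinct, $p_\theta(x)$ is continuous in $\theta$, and $\int\sup_\theta p_\theta<\infty$.

**(B)** There are $d\ge0$ and a finite measure $J$ with support $\Theta$ such that, for $\alpha=1,\infty$ and every closed $B$ with $J(B)>0=J(\partial B)$,

$$s_\ell(B)\sim c_\alpha J(B)\,\ell^{d/2},\qquad c_1=(2\pi e)^{-d/2},\quad c_\infty=(2\pi)^{-d/2}.$$

**LEMMA 1.** *These conditions hold in the following cases.*

*(a) The family is a minimal exponential family of dimension $d\ge1$. The set $\Theta$ is compact, lies in the interior of the natural parameter space, is the closure of its interior, and has a boundary of volume zero. The measure $J$ is the unnormalized Jeffreys measure.*

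*(b) The family consists of all distributions on $d+1\ge2$ letters, and $J(d\theta)=\prod_x\theta(x)^{-1/2}d\theta$.*

*(c) The set $\Theta$ is finite, $d=0$, and $J$ is counting measure.*

PROOF. Condition (A) is elementary. Case (c) follows from the consistency of maximum likelihood and Fano's inequality.

In case (a), Clarke and Barron (1994) prove that the minimax risk on $B$ and the information $I$ of the Jeffreys prior on $B$ both equal $\log(c_1J(B)\ell^{d/2})+o(1)$. The assertion for $\alpha=\infty$ is Rissanen's formula, which can be obtained as follows. If $\psi$ is the cumulant function, then

$$\tfrac12(p^\ell_{\theta+h}+p^\ell_{\theta-h})\ge p_\theta^\ell\exp\{-\tfrac\ell2[\psi(\theta+h)+\psi(\theta-h)-2\psi(\theta)]\}.$$

Integrate over $|h|\le\ell^{-1/3}$. For any neighbourhood $U$ of $B$ this gives $\sup_Bp^\ell_\theta\le(1+o(1))c_\infty\ell^{d/2}\int_Up_\theta^\ell\,dJ$, uniformly in the data, and the upper bound follows. Conversely, Jensen's inequality gives $\log s_\ell(B)\ge I+E\log(\sup_Bp^\ell/p_\theta^\ell)$. The last term has lower limit at least $d/2$, by Wilks' theorem and Fatou's lemma.

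In case (b), the part of $B$ where $\min_x\theta(x)\ge\epsilon$ is covered by the argument for (a). Let $U$ be the strip $\min_x\theta(x)\le\epsilon$. Types at a fixed positive distance from $U$ contribute exponentially little to $\int\sup_Up^\ell_\theta$. Stirling's formula for the other types gives $\limsup\ell^{-d/2}s_\ell(U)\le c_\infty J(U)$ for both values of $\alpha$. Apply (2.1) and let $\epsilon\to0$. ∎

To define the kernels, let $x_j$ be independent with distribution $P_\theta$ for $j\le0$ and $P_\eta$ for $j>0$. The likelihood ratios for moving the change are $Z_0=1$ and

$$Z_j=\prod_{i=1}^j\frac{p_\theta(x_i)}{p_\eta(x_i)},\qquad Z_{-j}=\prod_{i=1-j}^0\frac{p_\eta(x_i)}{p_\theta(x_i)},\qquad j\ge1 .$$

Put

$$K_\infty(\theta,\eta)=e^{-\rho(P_\theta,P_\eta)},\qquad K_1(\theta,\eta)=\exp\Big\{-E\log\sum_{j\in\mathbb Z}Z_j\Big\}.\tag{2.2}$$

Both kernels are symmetric, take values in $[0,1]$, and vanish on the diagonal. They are positive elsewhere. Indeed, if $h=\int\sqrt{p_\theta p_\eta}<1$, then $\rho\le\sum h^k/k$ and $E\log\sum Z_j\le2\log\sum h^{|j|}$.

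A kernel $K$ is regarded as an operator on $L^2(J)$, so that

$$\langle1,K^m1\rangle=\int\prod_{i=1}^mK(\theta_{i-1},\theta_i)\prod_{i=0}^mJ(d\theta_i).$$

With $\kappa=1+d/2$, define

$$V_{n,m}=\frac{\Gamma(\kappa)^r}{\Gamma(\kappa r)}\,n^{\kappa r-1},\qquad F_\alpha(K)=\log\big(c_\alpha^{\,r}\,V_{n,m}\,\langle1,K^m1\rangle\big).$$

**THEOREM 1.** *Under (A) and (B), for $\alpha=1,\infty$,*

$$R_\alpha(\mathcal M_{n,m})=F_\alpha(K_\alpha)+o(m)\qquad\text{as } n/m\to\infty.\tag{2.3}$$

*In particular, if also $m\to\infty$ and $\lambda_\alpha$ is the largest eigenvalue of $K_\alpha$, then*

$$R_\alpha(\mathcal M_{n,m})=\Big(\kappa m+\frac d2\Big)\log\frac nm+m\log\Big[c_\alpha\Gamma(\kappa)\Big(\frac e\kappa\Big)^\kappa\lambda_\alpha\Big]+o(m).\tag{2.4}$$

The lower bound is proved using only parameters with $\theta_{i-1}\ne\theta_i$. In case (c), therefore, the largest probability of recovering all change-points and all labels, averaged uniformly over such parameters, is

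$$\frac{\langle1,K_\infty^m1\rangle}{|\Theta|(|\Theta|-1)^m}\,e^{o(m)}.$$

For two distributions and one change this is Rukhin's limit $e^{-\rho}$.

## 3. Proof of the Minimax Formula

Time will be cut into blocks of a large fixed length, and $\Theta$ into much finer cells. Once the blocks containing the changes and the cells containing the parameters are specified, the problem splits into samples without a change and change-point problems with nearly known distributions. Summing over the specifications gives the upper bound. The bound is sharp because the data leave little entropy in the specification.

The subscript $\alpha$ is dropped where possible. Positive constants $C,\beta$ may depend on auxiliary choices, but not on $n$ or $m$. Constants in $O(\delta)$ depend only on the family.

**LEMMA 2.** *Let $w_0(\ell)=\Gamma(\ell+\kappa-1)/\Gamma(\ell)$ and $W_r(n)=\sum_\nu\prod_iw_0(\ell_i)$. Then $W_r(n)=V_{n,m}e^{o(m)}$. For every positive sequence $w(\ell)\sim\ell^{\kappa-1}$,*

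$$\sum_\nu\prod_iw(\ell_i)\le V_{n,m}e^{o(m)}.$$

PROOF. The generating function of $w_0$ is $\Gamma(\kappa)z(1-z)^{-\kappa}$. Hence

$$W_r(n)=\frac{\Gamma(\kappa)^r\,\Gamma(n-r+\kappa r)}{\Gamma(\kappa r)\,\Gamma(n-r+1)}=V_{n,m}e^{O(r^2/n)}.$$

This is nondecreasing in $n$, and for $j<r$

$$W_{r-j}(n-j)/W_r(n)\le\Gamma(\kappa)^{-j}\big(\kappa r/(n-r)\big)^{\kappa j}.$$

Given $\delta>0$, bound $w(\ell)$ by $(1+\delta)w_0(\ell)+C\mathbf 1\{\ell\le C\}$ and expand the product. For large $L$ the sum is at most

$$(1+\delta)^r\sum_{j<r}\binom rjC^{2j}W_{r-j}(n-j)\le(1+\delta)^r(1+C'L^{-\kappa})^rW_r(n).\qquad∎$$

**LEMMA 3.** *Let $K$ be a symmetric kernel with values in $[0,1]$ and norm $\lambda>0$. Then*

$$\lambda^{m+2}/J(\Theta)\le\langle1,K^m1\rangle\le J(\Theta)\lambda^m.$$

*If $K'\ge0$ is within $\delta$ of $K$ in $L^2(J\times J)$, then $F(K')\le F(K)+m\delta J(\Theta)^2/\lambda^3$.*

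PROOF. The operator is compact, symmetric and preserves positivity. It therefore has a unit eigenfunction $\varphi\ge0$ with eigenvalue $\lambda$. Since $\varphi=K\varphi/\lambda\le J(\Theta)^{1/2}/\lambda$, the first assertion follows.

Next, $\|K'^m-K^m\|\le(\lambda+\delta)^m-\lambda^m$. With $A=J(\Theta)^2/\lambda^2\ge1$ we get

$$\frac{\langle1,K'^m1\rangle}{\langle1,K^m1\rangle}\le1+A[(1+\delta/\lambda)^m-1]\le(1+\delta/\lambda)^{Am}.\qquad∎$$

If $K'$ is also symmetric with values in $[0,1]$, and $\delta\le\lambda/2$, the roles can be exchanged. Then $F(K')=F(K)+mO(\delta)$. Lemma 3 and Stirling's formula also show that (2.3) implies (2.4).

For a block of length $k$ put $f_j=p_\theta^j\otimes p_\eta^{k-j}$, $1\le j\le k$, and $D_j=D(f_j\|k^{-1}\sum_if_i)$. The first part of the next lemma is Rukhin's calculation, with ties allowed.

**LEMMA 4.** *Fix $\theta,\eta$. As $k\to\infty$, $k^{-1}\int\max_jf_j\to K_\infty(\theta,\eta)$. Also $K_1(\theta,\eta)\le k^{-1}e^{D_j}\le1$ for all $j$, and $k^{-1}e^{D_j}\to K_1(\theta,\eta)$ uniformly over the central indices $\sqrt k<j\le k-\sqrt k$.*

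PROOF. Splitting according to the first maximizing index gives

$$\int\max_jf_j=\sum_{j=1}^k\Pr(Z_{-i}<1,\ 1\le i<j)\,\Pr(Z_i\le1,\ 1\le i\le k-j).$$

By the Sparre Andersen identities (Feller, 1971, XII.7) the two factors decrease to $\exp\{-\sum_i\Pr(Z_{-i}\ge1)/i\}$ and $\exp\{-\sum_i\Pr(Z_i>1)/i\}$. These identities extend by truncation to walks with steps equal to $-\infty$. The product of the limits is $e^{-\rho}$.

The other assertions follow from $D_j=\log k-E\log\sum_{i=1-j}^{k-j}Z_i$ by monotone convergence. ∎

**Cells.** A *cover* will mean a finite family of closed sets, called cells, with union $\Theta$, disjoint interiors, positive $J$-measures and $J$-null boundaries. Covers of arbitrarily small mesh are obtained from balls with null boundaries. A *core* of a cell $B$ is a closed set $B^\circ\subset\operatorname{int}B$ with positive measure and null boundary. The cores can be chosen to carry all but an arbitrarily small part of $J$.

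Put $\overline p_B=\sup_Bp_\theta$, $\underline p_B=\inf_Bp_\theta$ and $\gamma=\max_B\int(\overline p_B-\underline p_B)$. By (A), $\gamma$ tends to zero with the mesh.

For a sample of size $t$ let $A_B$ be the set where $\sup_{B^\circ}p_\theta^t>\sup_{\theta\notin\operatorname{int}B}p_\theta^t$. These sets are disjoint, and

$$\int_{A_B^c}\sup_{B^\circ}p_\theta^t+\int_{A_B}\sup_{\theta\notin\operatorname{int}B}p^t_\theta\le Ce^{-\beta t}.\tag{3.1}$$

To see this, cover the two disjoint compact parameter sets by finitely many sets $U$ and $U'$, so small that $\int(\overline p_U\overline p_{U'})^{1/2}<1$. Then bound the minimum of the two suprema by their geometric mean.

For cells $B,B'$ define $\overline f_j$ and $\underline f_j$ as $f_j$, using the upper and lower envelopes. For $\alpha=\infty$ put

$$\tau^+=\frac1k\int\max_j\overline f_j,\qquad\tau^-=\frac1k\int\max_j\underline f_j .$$

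For $\alpha=1$ put

$$\tau^+=\frac{(1+\gamma)^k}k\Big(2\sqrt k+1+\sup_{B\times B'}\max_{j\text{ central}}e^{D_j}\Big),\qquad\tau^-=\frac1k\inf_{B\times B'}\exp\Big(\frac1k\sum_jD_j\Big).$$

In both cases

$$N\{f_j:\ 1\le j\le k,\ \theta\in B,\ \eta\in B'\}\le k\,\tau^+(B,B').\tag{3.2}$$

For $\alpha=1$ this follows by using $q\propto\sum_j\overline f_j$ for the central indices, $N_1\le N_\infty$ for the others, and (2.1).

By dominated convergence $\int\max f_j$ and $D_j$ are continuous in $(\theta,\eta)$. Lemma 4 therefore shows that the step kernels $\tau^\pm$ converge to $K$ in $L^2(J\times J)$, when first the mesh tends to zero and then $k\to\infty$.

**The upper bound.** Fix $\delta\in(0,1)$. Choose $k$ and a cover such that $(1+\gamma)^k\le2$ and $K^+=\tau^++\delta$ is within $O(\delta)$ of $K$. Cut the observations into blocks of length $k$, the last possibly shorter. Call a change-point *simple* if it is alone in its block and that block is not the last. Every other change-point adjoins a segment shorter than $k$.

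A description $\xi$ specifies cells $B_i\ni\theta_i$, the blocks of the simple change-points, and the exact positions of the others. The corresponding class $\mathcal M_\xi$ is contained in a product of classes of three kinds.

- The part of segment $i$ lying in blocks without change-points has $N\le s_{\ell_i}(B_i)$, for every $\nu$ compatible with $\xi$.
- A block with a simple change-point is bounded by (3.2).
- Any other block with change-points has $N\le(1+\gamma)^k\le2$.

Each simple change-point has exactly $k$ compatible positions. For the others use $2\le(2/\delta)K^+$, and charge the factor $2/\delta$ to an adjoining short segment. By (2.1),

$$N(\mathcal M_\xi)\le c_\alpha^{\,r}\sum_{\nu\text{ compatible with }\xi}\ \prod_{i=0}^mw(\ell_i)J(B_i)\prod_{i=1}^mK^+(B_{i-1},B_i),\tag{3.3}$$

where

$$w(\ell)=(2/\delta)^{2\cdot\mathbf 1\{\ell<k\}}\max_B\frac{s_\ell(B)}{c_\alpha J(B)}\sim\ell^{\kappa-1}.$$

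Sum over $\xi$ and apply Lemmas 2 and 3. This gives $R\le F(K)+mO(\delta)+o(m)$.

**The lower bound.** For $\epsilon\in(0,1)$ call a pair of cells *admissible* if

$$\int(\overline p_B\overline p_{B'})^{1/2}\le1-\epsilon\tag{3.4}$$

and $\min\{\tau^-(B,B'),\tau^-(B',B)\}\ge\epsilon$. Let $K^-$ equal this minimum on $B^\circ\times B'^\circ$ for admissible pairs, and zero elsewhere.

For a fine cover, (3.4) fails only where $\int\sqrt{p_\theta p_\eta}>1-2\epsilon$. The $L^2$ norm of $K$ on that set tends to zero with $\epsilon$, because $K$ vanishes on the diagonal. Thus we can choose $\epsilon$, then $k$, then the cover and the cores, so that $K^-$ is within $O(\delta)$ of $K$. We also take $k$ so large that any integer random variable with absolute mean at most $2/(k\epsilon^3)$ has entropy at most $\delta$.

After deleting fewer than $k$ observations, assume that $k$ divides $n$. Put $t=\lfloor\sqrt L\rfloor$. A description $\xi$ now consists of cells $B_0,\dots,B_m$ and of $m$ *transition blocks*. These blocks separate $r$ *runs*, of $g_i>3t$ blocks each. Give $\xi$ the weight

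$$z(\xi)=\prod_{i=0}^m\big[(1-\delta)c_\alpha k^{\kappa-1}w_0(g_i-3t)J(B_i^\circ)\big]\prod_{i=1}^mkK^-(B_{i-1},B_i).\tag{3.5}$$

Since $w_0(\ell)\le(\ell+\kappa)^{\kappa-1}$, the $i$th bracket is smaller than $s_{kg_i}(B_i^\circ)$ for large $L$. The total weight is

$$S=((1-\delta)c_\alpha)^rk^{\kappa r-1}W_r(n/k-m-3tr)\,\langle1,(K^-)^m1\rangle .$$

By Lemmas 2 and 3, $\log S=F(K)+mO(\delta)+o(m)$. Let $\xi$ be random with probabilities $z(\xi)/S$. The $g_i$ are then exchangeable, so $Eg_i\le L$.

**LEMMA 5.** *Suppose that, given $\xi$, the data $x$ and random positions $\nu_i$ in the transition blocks have the following properties.*

*(i) Any $j$ observations in run $i$ have density at most $\sup_{B_i^\circ}p_\theta^j$.*

*(ii) Within transition block $i$ and its two adjoining runs, the joint density of the event $\nu_i=v$ and of $x_{v+1},\dots,x_{v+j}$ is at most $(k\epsilon)^{-1}\prod\overline p_{B_i}$. The same holds for $x_{v-j+1},\dots,x_v$ with $B_{i-1}$ in place of $B_i$.*

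*Then the conditional entropy satisfies $H(\xi\mid x)\le\delta m+o(m)$.*

PROOF. By (3.1), $H(B_0\mid x)=o(1)$. By the chain rule it suffices to bound the entropy of $(g_{i-1},B_i)$ given $x$, $B_{i-1}$ and the starting point of run $i-1$.

From that point cut the data into stretches of $t$ blocks, and classify each stretch by the sets $A_B$. One stretch contains the transition block. Let $G$ be the event that an earlier stretch, or one of the next two, is not classified correctly. The next two lie in run $i$, because $g_i>3t$. By (i) and (3.1), $\Pr(G)\le CLe^{-\beta t}$.

Find the first stretch not classified as $B_{i-1}$. Outside $G$, its successor identifies $B_i$, and its union with its predecessor contains the transition block. On that union choose $\hat\nu$ to maximize

$$\prod_{j\le\hat\nu}\overline p_{B_{i-1}}(x_j)\prod_{j>\hat\nu}\overline p_{B_i}(x_j).$$

If $\hat\nu=\nu_i+u$, then on the $|u|$ intervening observations the product of the wrong envelopes is at least that of the right ones. By (ii) and (3.4),

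$$\Pr(G^c,\ \nu_i=v,\ \hat\nu=v+u\mid\xi)\le(k\epsilon)^{-1}(1-\epsilon)^{|u|}.$$

Let $U$ be the difference of the block indices of $\hat\nu$ and $\nu_i$ outside $G$, and zero on $G$. As $v$ runs through a block, the absolute differences of the block indices of $v+u$ and $v$ add up to $|u|$. Hence

$$E|U|\le(k\epsilon)^{-1}\sum_u|u|(1-\epsilon)^{|u|}\le2/(k\epsilon^3),$$

and $H(U)\le\delta$.

The pair $(g_{i-1},B_i)$ can be recovered from the conditioning variables, $U$, and a variable which equals this pair on $G$ and zero otherwise. A positive integer variable with mean $M$ has entropy at most $\log(eM)$. So the last variable has entropy at most $H(\mathbf 1_G)+\Pr(G)\log(CL/\Pr(G))=o(1)$. ∎

Let $\alpha=\infty$. Given $\xi$, generate the runs and transition blocks independently. Run $i$ has density proportional to $\sup_{B_i^\circ}p_\theta^{kg_i}$. A transition block has density proportional to $\max_j\underline f_j$, and $\nu_i$ is its first maximizing position.

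Integrating out $\ell-j$ coordinates of $\sup_Bp^\ell_\theta/s_\ell(B)$ leaves at most

$$\sup_Bp_\theta^j\cdot s_{\ell-j}(B)/s_\ell(B)\le\sup_Bp_\theta^j.\tag{3.6}$$

This gives (i). Together with $\tau^-\ge\epsilon$ and $\int\underline p_B\le1$ it also gives (ii).

If $q_\xi$ is the conditional density of $x$, then $\hat f\ge z(\xi)q_\xi$. If $q$ is the marginal density, Jensen's inequality gives

$$R_\infty\ge E\log\frac{\hat f(x)}{q(x)}\ge\log S+E\log\Pr(\xi\mid x)=\log S-H(\xi\mid x).$$

Now let $\alpha=1$. Given $\xi$, choose the $\nu_i$ uniformly in their blocks. Choose $\theta_i$ from a prior on $B_i^\circ$ whose information for $kg_i$ observations is at least the logarithm of the $i$th bracket in (3.5). All these choices are independent, and (i) and (ii) clearly hold. The information of the resulting prior is

$$I(\xi;x)+I(\theta;x\mid\xi)+I(\nu;x\mid\theta,\xi).$$

In the second term keep only the runs. The third term is the sum over transition blocks of $E\,k^{-1}\sum_jD_j$. Therefore

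$$R_1\ge H(\xi)-H(\xi\mid x)+E\log z(\xi)=\log S-H(\xi\mid x).$$

In both cases Lemma 5 yields $R\ge F(K)-mO(\delta)-o(m)$. Since $\delta$ is arbitrary, Theorem 1 is proved. ∎

## 4. Least Favourable Priors

In this section $J$ has no atoms, as in cases (a) and (b). Then $K_1^2$ has a strictly positive kernel, so by Jentzsch's theorem its largest eigenvalue $\lambda_1^2$ is simple. Let $\varphi>0$ be the unit eigenfunction of $K_1$ for $\lambda_1$.

**THEOREM 2.** *Assume (A) and (B) with $J$ nonatomic. Let $n/m\to\infty$, and let $\pi_n$ be any priors with $I(\pi_n)=R_1(\mathcal M_{n,m})-o(m)$.*

*(i) If $m$ is fixed, the law of $(\ell_0/n,\dots,\ell_m/n,\theta_0,\dots,\theta_m)$ converges weakly to the product of the Dirichlet$(\kappa,\dots,\kappa)$ distribution and*

$$\langle1,K_1^m1\rangle^{-1}\prod_{i=1}^mK_1(\theta_{i-1},\theta_i)\prod_{i=0}^mJ(d\theta_i).\tag{4.1}$$

*(ii) If $m\to\infty$, fix $s\ge1$ and choose $i$ uniformly from $\{0,\dots,m-s\}$. Then $(\theta_i,\dots,\theta_{i+s},\ell_{i+1}/L,\dots,\ell_{i+s}/L)$ converges in law. In the limit the parameters form a stationary Markov chain with marginal $\varphi^2J$ and transition law*

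$$\frac{K_1(\theta,\eta)\varphi(\eta)}{\lambda_1\varphi(\theta)}\,J(d\eta).$$

*The lengths are independent gamma variables with shape $\kappa$ and mean one, independent of the chain.*

PROOF. Assign to each parameter one of its descriptions $\xi$ from the upper bound. Then $I(\pi)\le H(\xi)+E\log N_1(\mathcal M_\xi)$. Let $\Phi(\vartheta)$ be bounded, with oscillation at most $\delta m$ over the parameters compatible with any one description. Jensen's inequality and (3.3) give

$$I(\pi)+E_\pi\Phi\le\delta m+\log\Big[c_1^{\,r}\sum_\nu\prod_iw(\ell_i)\int e^{\Phi}\prod_iK^+(\theta_{i-1},\theta_i)\,dJ^r\Big].\tag{4.2}$$

For (i) take $\Phi=yg$, where $g$ is a Lipschitz function of the stated variables and $y$ is real. The oscillation condition holds for a fine cover and large $n$. The sum in (4.2) is a Riemann sum. Using Theorem 1 and letting $\delta\to0$, we find

$$\limsup\,yE_{\pi_n}g\le\log E^*e^{yg},$$

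where $E^*$ refers to the asserted limit. Letting $y\to0$ from both sides proves (i).

For (ii) let $g$ be a bounded Lipschitz function of the stated variables, and let $g_{(i)}$ be its value at index $i$. Take $\Phi=y\sum g_{(i)}$, with the sum over one residue class modulo $s$.

Insert the factor $e^{\kappa r}\prod_ie^{-\kappa\ell_i/L}=1$ in (4.2). Bound $w(\ell_0)e^{-\kappa\ell_0/L}$ by $CL^{\kappa-1}$, and sum freely over the other lengths. The weights $w(\ell)e^{-\kappa\ell/L}$ have total mass asymptotic to $\Gamma(\kappa)(L/\kappa)^\kappa$. After normalization they make $\ell/L$ converge to the stated gamma law.

The bracket in (4.2) is thus at most $c_1^{\,r}V_{n,m}\|T_y^+\|^{m/s}e^{o(m)}$, where

$$T_y^+(\theta_0,\theta_s)=\int\prod_{i=1}^sK^+(\theta_{i-1},\theta_i)\;Ee^{yg(\theta_0,\dots,\theta_s,G_1,\dots,G_s)}\prod_{i=1}^{s-1}J(d\theta_i)$$

and the $G_i$ are independent gamma variables as in the theorem. As $\delta\to0$, this operator converges in norm to the operator $T_y$ built in the same way from $K_1$. Hence

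$$\limsup\frac{ys}m\,E_{\pi_n}\sum g_{(i)}\le\log\frac{\|T_y\|}{\lambda_1^s}.$$

The largest singular value of $T_0=K_1^s$ is simple. So the right side vanishes at $y=0$ and has derivative $\lambda_1^{-s}\langle\varphi,T_0'\varphi\rangle$ there. This is the expectation of $g$ under the asserted limit. Let $y\to0$ from both sides and average over the residue classes. ∎

Thus the familiar choice of uniform change-points and independent Jeffreys priors is not asymptotically least favourable. By Lemma 4, $K_1$ is an infimum of continuous functions, so it tends to zero near the diagonal. The limiting prior therefore discounts small changes as well as short segments.

## 5. Asymptotic Inefficiency of Bayes Procedures

Let $R_*(n,m)$ be the infimum of the maximal regret when $q$ must be a mixture $\int f_\vartheta\,\pi(d\vartheta)$ over $\mathcal M_{n,m}$. The prior may depend on $n$ and $m$. Let $a$ and $b$ be the largest constants with $P_\theta\ge aP_\eta$ and $P_\eta\ge bP_\theta$. Define

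$$K_*(\theta,\eta)=\Big(1+\sum_{j\ge1}(a^j+b^j)\Big)^{-1}=\frac{(1-a)(1-b)}{1-ab},\tag{5.1}$$

with value zero on the diagonal.

**THEOREM 3.** *Under (A) and (B), $R_*(n,m)\ge F_\infty(K_*)-o(m)$. In cases (b) and (c), $R_*(n,m)=F_\infty(K_*)+o(m)$. In cases (a) and (b) there is $\beta>0$ such that, for all $m\ge1$ and all sufficiently large $n/m$,*

$$R_*(n,m)\ge R_\infty(\mathcal M_{n,m})+\beta m.\tag{5.2}$$

PROOF. *The lower bound.* If $\hat f\le e^Rq$ for a mixture $q$, then every function $T\ge0$ satisfies

$$\int\hat fT\le e^R\sup_\vartheta E_\vartheta T.\tag{5.3}$$

We construct $T$ from sequences whose changes are as sharp as possible.

Write $\overline P_B,\underline P_B$ for the measures with densities $\overline p_B,\underline p_B$. For a pair of cells put

$$\tilde a=\epsilon+\inf\{\overline P_B(E)/\underline P_{B'}(E):\ \underline P_{B'}(E)\ge\epsilon\}.$$

Choose such a set $E$ with ratio at most $\tilde a$. Define $\tilde b$ and $E'$ by exchanging the cells.

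If (3.4) holds and $\tilde a,\tilde b\le1-\epsilon$, let $\tilde K$ be given on $B^\circ\times B'^\circ$ by (5.1) with $\tilde a,\tilde b$. Put $\tilde K=0$ elsewhere. As $\epsilon$ and the mesh tend to zero, $\tilde a\to a$ and $\tilde b\to b$ pointwise. Given $\delta$, we can therefore fix $\epsilon$ so that $\tilde K$ is within $\delta$ of $K_*$ for all fine covers with large enough cores.

Put $M=(\epsilon\delta)^{-2}$. Choose $u$ with $2\sqrt M(1-\epsilon)^u/\epsilon\le\delta$, and then a cover with $(1+\gamma/\epsilon)^{2u}\le1+\delta$. Let $t=\lfloor\sqrt L\rfloor$ and $h=u+2t$. For a position $v$ and a pair of cells with $\tilde K>0$, consider three conditions on the window $x_{v-h+1},\dots,x_{v+h}$.

1. The $u$ observations ending at $v$ lie in $E'$, and the next $u$ lie in $E$.
2. For every $j\le2t$, the $j$ observations following $v+u$ satisfy $\prod\overline p_B\le M\prod\overline p_{B'}$. The $j$ observations ending at $v-u$ satisfy the same inequality with the cells exchanged.
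3. The two leftmost stretches of length $t$ lie in $A_B$, and the two rightmost lie in $A_{B'}$.

Let $Y(v,B,B')$ be the indicator of these conditions multiplied by $\tilde K(B,B')/[\underline P_B(E')\,\underline P_{B'}(E)]^u$. For other pairs let $Y=0$. Define

$$T=\sum_{\nu:\ \min\ell_i>2h}\ \sum_{B_0,\dots,B_m}\ \prod_{i=1}^mY(\nu_i,B_{i-1},B_i).$$

In each term of $\int\hat fT$, bound $\hat f$ from below as follows. Use lower envelopes on the observations in condition 1, and the supremum over $B_i^\circ$ on the rest of segment $i$. The first kind of factor integrates to the denominator of $Y$.

Normalize the second kind of factor to a density. By (3.6) and (3.4), each half of condition 2 then fails with probability at most $M^{-1/2}\sum_{j\ge1}(1-\epsilon)^j\le\delta$. Condition 3 fails with probability $o(1)$, by (3.1). Condition (B) and Lemmas 2 and 3 now give

$$\int\hat fT\ge((1-3\delta)c_\infty)^r\,W_r(n-2hr)\,\langle1,\tilde K^m1\rangle=\exp\{F_\infty(K_*)+mO(\delta)+o(m)\}.\tag{5.4}$$

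Next fix any $\vartheta$, and put $y(v)=\sum_{B,B'}E_\vartheta Y(v,B,B')$. The windows in each term of $T$ are disjoint. Hence $E_\vartheta T\le\sum\prod_iy(v_i)$, where the sum is over sets of $m$ disjoint windows. Classify each window by the number of change-points of $\vartheta$ in $(v-h,v+h)$.

If there is none, condition 3 and (3.1) give $y(v)\le Ce^{-\beta t}$. If there are two or more, use $y(v)\le C$. There are at most $2hm$ positions of this last kind.

Suppose there is exactly one, at $v+j$, from $\theta$ to $\eta$. On each side at least one stretch in condition 3 is homogeneous. Thus a pair of cells contributes at most $Ce^{-\beta t}$ unless $\theta\in\operatorname{int}B$ and $\eta\in\operatorname{int}B'$. For that pair, conditions 1 and 2 give

$$E_\vartheta Y\le(1+\delta)\tilde K\times\begin{cases}\tilde a^{\,j},&0\le j\le u,\\ \tilde a^{\,u}\sqrt M(1-\epsilon)^{j-u},&j>u.\end{cases}$$

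For $j<0$ the same bounds hold with $\tilde b$ and $|j|$. By (5.1) and the choice of $u$, the sum of $y(v)$ over windows containing only a given change-point is at most $(1+\delta)^2+o(1)$.

Among $m$ disjoint windows, let $e_0$, $e_1$ and $e_2$ be the numbers containing no change-point, exactly one, and more than one. Then $e_1+2e_2\le m=e_0+e_1+e_2$. It follows that $e_2\le e_0$ and $m-e_1\le2e_0$. Multiply each term by $L^{3e_0-e_2-(m-e_1)}\ge1$, and sum separately over the three kinds of windows. This yields, uniformly in $\vartheta$,

$$E_\vartheta T\le(1+CL^3e^{-\beta t})^n\,(1+C/L)^{2hm}\,\big(L^{-1}+(1+\delta)^2+o(1)\big)^m=e^{mO(\delta)+o(m)}.$$

Together with (5.3) and (5.4) this proves the lower bound.

*The upper bound.* In cases (b) and (c) there are measures $\sigma_\ell=c_\infty\ell^{d/2}(J+\omega_\ell)$, with $\omega_\ell\ge0$ and $\omega_\ell(\Theta)\to0$, such that $\int p_\theta^\ell\,d\sigma_\ell\ge\sup_\theta p_\theta^\ell$. In case (c) take $\omega_\ell=0$. In case (b) this restates the theorem of Xie and Barron (2000) that the Jeffreys prior, modified by a component of vanishing mass, is asymptotically minimax for regret.

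Let $K^{(u)}$ be defined by (5.1) with the series stopped at $j=u$. Choose $u$ so that $K'=K^{(u)}+\delta$ is within $O(\delta)$ of $K_*$. Multiply $\sigma_\ell$ by $\delta^{-2}$ for $\ell\le2u$. Then choose measures $\sigma'_\ell$ of the same form which dominate every $\sigma_j$ with $|j-\ell|\le2u$. Consider

$$\tilde q=\sum_\nu\int f_\vartheta\prod_{i=1}^mK'(\theta_{i-1},\theta_i)\prod_{i=0}^m\sigma'_{\ell_i}(d\theta_i).$$

Fix $\nu$, and move by at most $u$ those change-points whose two segments are both longer than $2u$. A move of $j$ places multiplies $f_\vartheta$ by at least $a^j$ or $b^j$, according to its direction. Summing over the moves therefore compensates for the factor $K'$. At the remaining change-points $K'\ge\delta$, and the short segment compensates. Thus $\tilde q\ge\sup_\theta f_{\nu,\theta}$ for every $\nu$, and $R_*\le\log\int\tilde q$.

Since $\delta\le K'\le2$, each $\sigma'_\ell$ in this total mass can be replaced, for an upper bound, by $c_\infty w(\ell)J$ with $w(\ell)\sim\ell^{d/2}$. Lemmas 2 and 3 give $R_*\le F_\infty(K_*)+mO(\delta)+o(m)$.

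*The gap.* Let $P_\theta$ and $P_\eta$ be distinct and mutually absolutely continuous. In cases (a) and (b) this holds for almost every pair. Write $\int\max f_j=\sum_j\int f_j\,(\max_if_i/\sum_if_i)$ in Lemma 4. Since $\sum Z_j<\infty$ almost surely, we obtain

$$K_\infty=E\Big[\max_jZ_j\Big/\sum_jZ_j\Big],$$

a representation of the type used by Siegmund and Yakir (2000).

Every ratio $Z_{j+1}/Z_j$ lies in $[a,1/b]$, and almost surely it exceeds $a$ for infinitely many $j>0$. Summing outward from the maximum shows that $\max Z_j/\sum Z_j<K_*$ almost surely. Hence $K_*>K_\infty$ almost everywhere.

Consequently $\langle1,K_*^m1\rangle/\langle1,K_\infty^m1\rangle>1$ for each $m$. By Lemma 3 the $m$th root of this ratio tends to $\|K_*\|/\|K_\infty\|$. This limit exceeds one, as is seen by testing $K_*$ on a nonnegative leading eigenfunction of $K_\infty$. The $m$th roots are therefore bounded away from one, and (5.2) follows. ∎

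For normal observations with known variance, $K_*=1$ off the diagonal. In its worst case a Bayes mixture thus gains nothing from the fact that neighbouring positions of a change are hard to distinguish, whereas the minimax procedure gains the factor $e^{-\rho}$.

For Bernoulli observations $K_*(\theta,\eta)=|\theta-\eta|$, and the substitution $\theta=(1-\cos x)/2$ gives $\langle1,K_*1\rangle=4$. Table 1 lists the resulting values for one change.

**Table 1:** Bernoulli observations with one change-point, up to $o(1)$

| Criterion | Value |
|---|---|
| Minimax risk | $2\log n+\log\big(\langle1,K_11\rangle/(16e)\big)$ |
| Minimax regret | $2\log n+\log\big(\langle1,K_\infty1\rangle/16\big)$, where $\langle1,K_\infty1\rangle<4$ |
| Best regret of a Bayes mixture | $2\log(n/2)$ |

The proofs give no rate for the term $o(m)$. It remains open how fast $m$ may grow with (2.3) still accurate to $o(1)$, and what form the kernels take for dependent observations.
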